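\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsfonts,bm}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\bN}{{\bm N}}
\newcommand{\bM}{{\bm M}}

\begin{document}

\title{Can a Bosonic Saddle Point Be Exact?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Prompted by the question of how much a purely bosonic theory knows about a
quenched spectrum, we study complex Hermitian matrices with independent
centred Gaussian entries and an {\it arbitrary} variance profile. We prove
that the bosonic saddle-point equation yields the {\it exact} mean Green
function at imaginary energy, for every matrix size, once each of its terms
is replaced by a Poisson counting process. More generally, the mean ratio of
two characteristic polynomials, with the denominator at imaginary energy, is
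the generating function of monomers in the ground state of a random
fractional matching problem. We then treat Wegner's model with a large number
$N$ of orbitals, assuming that the couplings have unit row sums, that the
nonzero ones are bounded below, and that every site lies on a closed walk of
bounded odd length. Its mean density of states at the band centre is shown to
equal the semicircle value up to $O(1/N)$, at arbitrarily fine resolution and
uniformly in the volume. No diagonal disorder is required.
\end{abstract}

\maketitle

{\it Introduction.}---Bosonic replicas were brought into localisation theory
to describe systems with spatial structure, such as the $N$-orbital model
\cite{W-1979}. Their saddle point gives the mean spectral density at
$N=\infty$, and fluctuations around it give a perturbation series. Whether
they can give more has long been disputed, because the continuation from
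integer replica numbers is not unique \cite{VZ-1985}.

For unitarily invariant ensembles, integrability supplied an answer
\cite{K-2002,SV-2003}. Osipov and Kanzieper \cite{OK-2007} obtained the
microscopic density of the chiral Gaussian unitary ensemble (chGUE) from
bosonic replicas alone, by continuing a Painlev\'e equation in the replica
number. They conjectured that the bosonic description is reliable for every
random matrix model. Their method needs an eigenvalue representation, which
is lost as soon as the variances of the entries depend on position.

This paper shows that, for all Gaussian ensembles with independent centred
entries in the unitary and chiral unitary classes, the action of {\it one}
bosonic replica determines the quenched Green function by an explicit
probabilistic rule (Theorem~1). One adds shot noise to its saddle-point
equation, solves, and averages. No continuation in the replica number is
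made. The noisy equation is the optimality condition of a linear program, so
an oscillatory matrix average becomes a convex problem with independent
random data. We use this to determine the density of states of the
$N$-orbital model at the band centre, on graphs of bounded degree with short
odd cycles (Theorem~2).

Several links between determinants and matchings precede ours. The mean of a
random determinant is a matching polynomial \cite{GG-1981,HL-1972}. On a
tree, the Green function at imaginary energy obeys the monomer--dimer
recursion \cite{BLS-2013}. Motrunich, Damle and Huse \cite{MDH-2002} argued,
from the limit of infinite randomness, that low-lying states of bipartite
hopping models correspond to monomers in a dimer ground state. On a bipartite
graph the coefficients of our ratio of determinants are nonnegative even
before averaging, and the relation between complex and real Monge--Amp\`ere
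measures \cite{B-2013} also suggests a probabilistic reading. The main point
of Theorem~1 is the {\it nonbipartite} case. There the determinants are
complex, positivity appears only after averaging, and the matchings that occur
are fractional.

\medskip
{\it How the saddle point arises and what it lacks.}---Let $V$ be a finite
set of sites, with $N_x$ orbitals at site $x$, and let $v_{xy}=v_{yx}\ge0$.
The Hermitian matrix $H$ is indexed by orbitals. Its entries on and above the
diagonal are independent centred Gaussians, real on the diagonal and
circularly symmetric off it, with
\begin{equation}
 \langle |H_{ij}|^2\rangle=v_{xy}\qquad
 \text{for $i$ at site $x$ and $j$ at site $y$.}
\end{equation}
The choice $N_x\equiv1$ gives an arbitrary variance profile. A function on
$V$ is identified with the corresponding diagonal matrix. For masses $b_x>0$
we put $G=(b+iH)^{-1}$, and $\Tr_x$ denotes the trace over the orbitals of
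$x$. When $b_x\equiv\varsigma$, the quantity
$\pi^{-1}{\rm Re}\,\Tr_xG$ is the local density of states at zero energy,
smoothed by a Lorentzian of width $\varsigma$. The values of
$\langle\Tr_xG\rangle$ for $\varsigma>0$ determine the mean local spectral
measure, since this function is analytic for ${\rm Re}\,\varsigma>0$.

A single bosonic replica $\psi$, with intensities $\phi_x=\|\psi_x\|^2$,
gives
\begin{equation}\label{boson}
 \Big\langle\frac1{\det(b+iH)}\Big\rangle
 =\int_{{\mathbb R}_+^V}e^{-S(\phi)}\prod_x
 \frac{\phi_x^{N_x-1}d\phi_x}{(N_x-1)!},\qquad
 S(\phi)=\sum_xb_x\phi_x+\frac12\sum_{x,y}v_{xy}\phi_x\phi_y .
\end{equation}
Write $S=\sum_qw_q\phi^{\alpha_q}$ as a sum of monomials, omitting those with
$w_q=0$. With $e_x$ the coordinate vectors, the {\it types} $q$ are
\begin{equation}\label{types}
 (\alpha_q,w_q)=(e_x,\,b_x),\qquad
 (e_x+e_y,\,v_{xy})\ \ \text{for unordered pairs }x\ne y,\qquad
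 (2e_x,\,v_{xx}/2).
\end{equation}
Types of the first kind are {\it monomers}. The others are {\it bonds}, and
bonds of the last kind are {\it loops}. In the variables $\log\phi_x$, the
saddle point of Eq.~(\ref{boson}) solves
\begin{equation}\label{saddle}
 \sum_q\alpha_q\,w_q\phi^{\alpha_q}=\bN,\qquad\bN=(N_x)_{x\in V}.
\end{equation}
This is the Dyson equation $\phi_x(b_x+\sum_yv_{xy}\phi_y)=N_x$. Its solution
only approximates $\langle\Tr_xG\rangle$, and it misses all structure on the
scale of the level spacing.

Now take independent Poisson processes $\Pi_q$ on $(0,\infty)$ with rates
$w_q$, and denote their expectation by $\E$. Let $\Pi_q[u]$ be the number of
points below $u$; a point located exactly at $u$ may be counted with any
weight in $[0,1]$. The noisy saddle-point equation is
\begin{equation}\label{noisy}
 \sum_q\alpha_q\,\Pi_q\big[\phi^{\alpha_q}\big]=\bN,
 \qquad\phi\in(0,\infty)^V .
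\end{equation}
Equivalently, regard each point $p\in\Pi_q$ as an item with incidence vector
$\alpha_p=\alpha_q$ and cost $\log p$. Consider the fractional matching
problem
\begin{equation}\label{LP}
 \cE(\bN)=\min\Big\{\sum_p\xi_p\log p:\ \ 0\le\xi_p\le1,\ \
 \sum_p\xi_p\alpha_p=\bN\Big\},\qquad\bN\in[0,\infty)^V .
\end{equation}
We record three elementary facts about it.

(a) Monomers make the problem feasible, and only the first
$\lceil\sum_xN_x\rceil$ items of each type can occur in a minimiser. Their
costs have a joint density, so for fixed $\bN$ the minimiser is almost surely
unique. Let $K_x$ be the total weight it gives to monomers at $x$.

(b) The function $\cE$ is convex. The vector $\log\phi$ is a subgradient at
$\bN$ exactly when a feasible $\xi$ minimises
$\sum_p\xi_p\log(p/\phi^{\alpha_p})$ subject only to $0\le\xi_p\le1$. This
means $\xi_p=1$ for $p<\phi^{\alpha_p}$ and $\xi_p=0$ for
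$p>\phi^{\alpha_p}$. Hence the solutions of Eq.~(\ref{noisy}) are precisely
the exponentials of the subgradients. They exist when all $N_x>0$.

(c) For integer $\bN$, a vertex of the feasible set gives every monomer the
weight $0$ or $1$ (compare Ref.~\cite{Bal-1965}). Indeed, the items of
fractional weight have linearly independent incidence vectors, so there are
at most as many of them as sites they touch. Each touched site receives at
least two such incidences, since $N_x$ is an integer. Thus every fractional
item has two incidences and is a bond.

In particular, the $K_x$ are integers. Apply (c) after adding one monomer of
arbitrary cost $t$ at a site with $N_x\ge1$. The minimum of
$\theta t+\cE(\bN-\theta e_x)$ over $0\le\theta\le1$ is then attained at an
endpoint for every $t$, so $\cE$ is affine on this segment. By (b), the least
value of $\phi_x$ among the solutions of Eq.~(\ref{noisy}) is
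\begin{equation}\label{phimin}
 \phi_x^{\min}=\exp\big[\cE(\bN)-\cE(\bN-e_x)\big].
\end{equation}

\medskip
\noindent{\bf Theorem 1.} {\it Let $V$ be finite, $N_x\ge1$ integers,
$v_{xy}=v_{yx}\ge0$ and $b_x>0$. For all $a\in{\mathbb C}^V$,
\begin{equation}\label{main}
 \left\langle\frac{\det(a+iH)}{\det(b+iH)}\right\rangle
 =\E\prod_{x\in V}\Big(\frac{a_x}{b_x}\Big)^{K_x}.
\end{equation}
The mean Green function is
\begin{equation}\label{green}
 \langle\Tr_xG\rangle=\frac{\E K_x}{b_x}=\E\,\phi_x^{\min}.
\end{equation}
For $b_x\equiv\varsigma>0$, the quenched free energy is}
\begin{equation}\label{free}
 \big\langle\log|\det(\varsigma+iH)|\big\rangle
 =-\E\,\cE(\bN)+\sum_{x\in V}\sum_{j=1}^{N_x}\frac{\Gamma'(j)}{\Gamma(j)} .
\end{equation}

The left side of Eq.~(\ref{free}) is the object that a replica limit is meant
to compute. Read from right to left, the theorem says that the mean
ground-state energy of problem (\ref{LP}) extends analytically to
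${\rm Re}\,\varsigma>0$ on every graph. This is a zero-temperature
counterpart, for these particular costs, of the Heilmann--Lieb theorem
\cite{HL-1972}.

\medskip
{\it Exact approach to the ratio of determinants.}---The idea of the proof is
that both sides of Eq.~(\ref{main}) obey one linear recursion in the number
of orbitals. We now allow sites with no orbitals. Fix a site $o$ and the
integers $N_y$ for $y\ne o$, and let $Z_k(a,b)$ denote either side of
Eq.~(\ref{main}) at $N_o=k$. The function $Z_0$ does not depend on $a_o$ or
$b_o$. With $v_o=(v_{oy})_{y\in V}$, we claim that for $k\ge0$
\begin{equation}\label{rec}
 \partial_{a_o}Z_{k+1}+\partial_{b_o}Z_k=\int_0^\infty\!d\phi\;[\zeta^k]
 \Big\{e^{\phi(a_o\zeta-b_o)+v_{oo}\phi^2(\zeta^2-1)/2}\,
 Z_0(a+\zeta\phi v_o,\;b+\phi v_o)\Big\}.
\end{equation}
Here $[\zeta^k]$ extracts a Taylor coefficient and $\partial_{b_o}$ is a
right derivative.

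Equation (\ref{main}) follows from this by induction on $\sum_xN_x$. Both
sides are polynomials in $a$ and equal $1$ at $a=b$. Neither depends on $a_o$
if $N_o=0$. If $N_o\ge1$, Eq.~(\ref{rec}) expresses their $a_o$ derivatives
through systems with fewer orbitals, where they agree. It remains to prove
Eq.~(\ref{rec}) for (i) the matrix average and (ii) the matching problem.

(i) Bosons and fermions are treated separately here, as in
Ref.~\cite{F-2002}. Let $H_0$ be $H$ with site $o$ removed, let $h$ be the
$k\times k$ block at $o$, and let $U$ be the block coupling it to the rest.
Put $D_k=\det(a+iH)$ and $G_0=(b+iH_0)^{-1}$. Then
\begin{equation}
 \det(b+iH)=\det(b+iH_0)\det\Sigma,\qquad\Sigma=b_o+ih+U^\dagger G_0U .
\end{equation}
The Hermitian part of $\Sigma$ is at least $b_o$, so
$1/\det\Sigma=\pi^{-k}\int_{{\mathbb C}^k}e^{-\psi^\dagger\Sigma\psi}d\psi$.
Since $\det G_0$ is bounded, all integrals below converge absolutely. Unitary
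rotations of the orbitals at $o$ preserve $D_k$ and the law of $H$. We may
therefore point $\psi$ along the first orbital, which gives, for $k\ge1$,
\begin{equation}\label{radial}
 Z_k=\int_0^\infty\frac{\phi^{k-1}d\phi}{(k-1)!}\,
 \big\langle D_k\,\det G_0\;e^{-\phi\Sigma_{11}}\big\rangle .
\end{equation}
The derivative $\partial_{a_o}D_{k+1}$ is the sum of the $k+1$ principal
minors obtained by deleting one orbital at $o$. Each of the $k$ minors that
retain the first orbital has the law of $D_k$, jointly with $H_0$ and
$\Sigma_{11}$. By Eq.~(\ref{radial}), their total contribution to
$\partial_{a_o}Z_{k+1}$ is $-\partial_{b_o}Z_k$. This also holds for $k=0$,
when both vanish.

The remaining minor does not involve the first row or column. Averaging over
that row,
\begin{equation}
 \det G_0\,\big\langle e^{-\phi\Sigma_{11}}\big\rangle_{\rm row}
 =\frac{e^{-b_o\phi-v_{oo}\phi^2/2}\det G_0}{\det(1+\phi v_oG_0)}
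 =\frac{e^{-b_o\phi-v_{oo}\phi^2/2}}{\det(b+\phi v_o+iH_0)} .
\end{equation}
Thus, with $\bar D_k$ the conditional mean of $D_k$ given $H_0$,
\begin{equation}\label{half}
 \partial_{a_o}Z_{k+1}+\partial_{b_o}Z_k=\int_0^\infty\!d\phi\;
 e^{-b_o\phi-v_{oo}\phi^2/2}
 \left\langle\frac{\phi^k\bar D_k/k!}{\det(b+\phi v_o+iH_0)}\right\rangle .
\end{equation}
Expansion along the last row and column at $o$ gives
$\bar D_{k+1}=(a_o+\sum_yv_{oy}\partial_{a_y})\bar D_k$, where the sum
includes $y=o$. The function
\begin{equation}
 F(s)=e^{a_os+v_{oo}s^2/2}\det(a+sv_o+iH_0)
\end{equation}
satisfies $\partial_sF=(a_o+\sum_yv_{oy}\partial_{a_y})F$ and $F(0)=D_0$.
Hence $\bar D_k=F^{(k)}(0)$, that is,
$\phi^k\bar D_k/k!=[\zeta^k]F(\zeta\phi)$. Substitution in Eq.~(\ref{half})
gives Eq.~(\ref{rec}).

(ii) We probe the optimum by inserting extra items, a device familiar from
W\"astlund's work on mean-field matching problems with Poisson costs
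\cite{Wa-2010}. Recall Mecke's formula \cite{LP-2017}: for a Poisson process
$\Pi$ of rate $w$,
\begin{equation}\label{mecke}
 \E\sum_{p\in\Pi}f(p,\Pi)=w\int_0^\infty\E f(p,\Pi\cup\{p\})\,dp .
\end{equation}
Let $\cE_k$ be the optimal cost at $N_o=k$, and let $Y_k$ be the value of
$\prod_x(a_x/b_x)^{K_x}$ at that optimum. Put $\Phi_0=0$ and
$\Phi_k=\exp(\cE_k-\cE_{k-1})$ for $k\ge1$. By convexity,
$\Phi_k\le\Phi_{k+1}$.

An extra monomer at $o$ with position $p$ is used at $N_o=k+1$ exactly when
$p<\Phi_{k+1}$. The other items then form the optimum for $N_o=k$.
Equation (\ref{mecke}) therefore gives
\begin{equation}\label{da}
 \partial_{a_o}Z_{k+1}=\E[\Phi_{k+1}Y_k].
\end{equation}
At $a=b$ this shows that $\E\Phi_{k+1}=\E K_o/b_o$ is finite.

Next raise $b_o$ by $\epsilon$, by superposing new monomers at $o$ with rate
$\epsilon$. Given the superposition, each monomer at $o$ is old with
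probability $b_o/(b_o+\epsilon)$, independently. So $Z_k(a,b+\epsilon e_o)$
is the expectation of $\prod_x(a_x/b_x)^{K_x}$ on the event that no new
monomer is used. By convexity, this is the event that no new point lies below
$\Phi_k$, and on it the optimum is unchanged. Hence
$Z_k(a,b+\epsilon e_o)=\E[e^{-\epsilon\Phi_k}Y_k]$. Together with
Eq.~(\ref{da}), this gives
\begin{equation}\label{width}
 \partial_{a_o}Z_{k+1}+\partial_{b_o}Z_k=\E[(\Phi_{k+1}-\Phi_k)Y_k]
 =\int_0^\infty\!d\phi\;\E\big[Y_k;\ \Phi_k<\phi<\Phi_{k+1}\big].
\end{equation}

To evaluate the integrand, drop the constraint at $o$ and subtract
$X\log\phi$ from the cost, where $X=\sum_p\xi_p\alpha_p(o)$ is the load at
$o$. Up to ties, which do not affect the integral, the relaxed optimum has
$X=k$ exactly when $\Phi_k<\phi<\Phi_{k+1}$. It is then the optimum for
$N_o=k$.

The relaxed problem splits into independent parts. A monomer at $o$ is used
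when $p<\phi$, and a loop at $o$ when $p<\phi^2$. Their numbers are Poisson
with means $b_o\phi$ and $v_{oo}\phi^2/2$. A bond between $o$ and $y\ne o$
becomes a monomer at $y$ with position $p/\phi$, and these positions have
rate $\phi v_{oy}$. What remains is therefore problem (\ref{LP}) on
$V\setminus\{o\}$ with masses $b+\phi v_o$. Each monomer it uses at $y$ is,
independently, a converted bond with probability
$\phi v_{oy}/(b_y+\phi v_{oy})$. Counting only the original monomers in $K$,
we obtain for the relaxed optimum
\begin{equation}
 \E\Big[\zeta^X\prod_x(a_x/b_x)^{K_x}\Big]
 =e^{\phi(a_o\zeta-b_o)+v_{oo}\phi^2(\zeta^2-1)/2}\,
 Z_0(a+\zeta\phi v_o,\;b+\phi v_o).
\end{equation}
The coefficient of $\zeta^k$ is the integrand in Eq.~(\ref{width}). This
proves Eq.~(\ref{rec}), and with it Eq.~(\ref{main}).

Differentiating Eq.~(\ref{main}) at $a=b$ and using Eqs.~(\ref{phimin}) and
(\ref{da}) gives Eq.~(\ref{green}). For Eq.~(\ref{free}), write the monomer
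positions at $x$ as $\gamma_{x,j}/\varsigma$, where the $\gamma_{x,j}$ are
the successive points of a process of unit rate. Then $\cE$ is Lipschitz in
$\log\varsigma$, with derivative $-\sum_xK_x$. By Eq.~(\ref{green}), the sum
$\langle\log|\det(\varsigma+iH)|\rangle+\E\cE$ does not depend on
$\varsigma$. As $\varsigma\to\infty$, the first term equals
$\sum_xN_x\log\varsigma+o(1)$, while $\cE+\sum_xN_x\log\varsigma$ increases
to $\sum_x\sum_{j\le N_x}\log\gamma_{x,j}$. Since
$\E\log\gamma_{x,j}=\Gamma'(j)/\Gamma(j)$, monotone convergence completes the
proof of Theorem~1. \hfill$\square$

\medskip
{\it Chiral GUE and GUE revisited.}---Two known results show how the noise
restores the fine structure of the spectrum. Below,
$\gamma_j,\gamma_j',\gamma_j''$ are the points of independent Poisson
processes of unit rate.

The chGUE has two sites with $n$ and $n+\nu$ orbitals, $v_{12}=1/n$ and no
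loops. Put $\varsigma=\omega/2n$. Then $K_2=K_1+\nu$, and for $1\le j\le n$
we have $K_1\ge j$ exactly when
$\gamma_j\gamma'_{j+\nu}<(\omega^2/4)\,\gamma''_{n-j+1}/n$. By Markov's
inequality these probabilities are $O(j^{-2})$, uniformly in $n$. The density
of $\gamma_j\gamma'_{j+\nu}$ at $s$ is
$2s^{j-1+\nu/2}{\rm K}_\nu(2\sqrt s)/[\Gamma(j)\Gamma(j+\nu)]$, where
${\rm I}_\nu$ and ${\rm K}_\nu$ denote modified Bessel functions. Summing
over $j$,
\begin{equation}\label{bessel}
 \lim_{n\to\infty}\varsigma\langle\Tr\,G\rangle
 =\nu+2\sum_{j\ge1}\Prob\big(\gamma_j\gamma'_{j+\nu}<\omega^2/4\big)
 =\nu+2\int_0^\omega u\,{\rm I}_\nu(u){\rm K}_\nu(u)\,du .
\end{equation}
This is $\omega$ times the microscopic Green function \cite{V-1996} whose
discontinuity is the Bessel density recovered in Ref.~\cite{OK-2007}.

The GUE has one site with $N$ orbitals and $v_{11}=1/N$. As $\varsigma\to0$
only loops are used, and the last one has weight $1/2$ if $N$ is odd. Thus
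$\phi^{\min}$ increases to $\sqrt{2N\gamma_k}$ with $k=\lceil N/2\rceil$, and
\begin{equation}\label{gue}
 \lim_{\varsigma\to0}\langle\Tr\,G\rangle
 =\sqrt{2N}\,\frac{\Gamma(k+\frac12)}{\Gamma(k)}
 =N-\frac{(-1)^N}4+O(N^{-1}).
\end{equation}
The parity term is the oscillatory correction to the semicircle law, which
the expansion around the saddle point (\ref{saddle}) does not contain.

\medskip
{\it Wegner's model at the band centre.}---We now turn to extended systems.
Local semicircle laws for general profiles require $\varsigma\gg1/N$
\cite{EKYY-2013}. At finer resolution, the mean density has been controlled
by supersymmetry for particular band profiles in one, two and three
dimensions \cite{DPS-2002}, and for the orbital model with dominant diagonal
disorder \cite{CFGK-1987}. Random diagonal blocks give an upper bound
\cite{PSSS-2019}. These works cover intervals of energies. The next theorem
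concerns the band centre only, but it needs neither a lattice structure nor
diagonal disorder.

\medskip
\noindent{\bf Theorem 2.} {\it Fix $0<\delta\le1$ and an integer $R\ge1$. Let
$J$ be a symmetric matrix on a finite set $V$, with unit row sums, each of
whose entries is either $0$ or at least $\delta$. Suppose that for each $x$
there is an odd $k\le R$ with $(J^k)_{xx}>0$. Take $N_x\equiv N$, $v=J/N$ and
$b_x\equiv\varsigma$. There are positive constants $C,N_0,\varsigma_0$,
depending only on $\delta$ and $R$, such that
\begin{equation}\label{law}
 \Big|\frac1N\langle\Tr_xG\rangle-g\Big|\le\frac CN,\qquad
 g=\frac{\sqrt{\varsigma^2+4}-\varsigma}2,
\end{equation}
for all $x\in V$, $N\ge N_0$ and $0<\varsigma\le\varsigma_0$.}

\medskip
Examples are periodic cubic lattices of any dimension with on-site disorder,
and the periodic triangular lattice with hopping disorder only. In each case
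the mean number of eigenvalues in $[-\varsigma,\varsigma]$ is at most
$2\varsigma|V|(N+C)$, however small $\varsigma$ is. Equation (\ref{gue})
shows that the rate in Eq.~(\ref{law}) is optimal. Equation (\ref{bessel})
with $\nu=0$ shows that the assumption on odd walks cannot be omitted.

The proof first bounds the fluctuations of the solutions of
Eq.~(\ref{noisy}), for (i) small and (ii) large fields, and then (iii)
computes their mean. Distances refer to the graph of $J$, whose degrees are
at most $1/\delta$. Constants $c,C>0$ depend only on $\delta$ and $R$, and
$N$ is large.

We take $\varsigma\le1/2$, so that $g^2=1-\varsigma g\ge1/2$. Put $P=g^2J$
and $\kappa=(\delta/2)^{2R}$. Every walk of at most $2R$ steps has $P$-weight
at least $\kappa$. With $|\alpha_q|$ equal to $1$ for monomers and $2$ for
bonds, define
\begin{equation}
 \tau_x=\log\frac{\phi_x}{Ng},\qquad
 \lambda_q=\frac{w_q(Ng)^{|\alpha_q|}}N,\qquad
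 \ell_q(u)=\frac1N\,\Pi_q\big[(Ng)^{|\alpha_q|}e^u\big].
\end{equation}
Then $\sum_q\lambda_q\alpha_q=(1,\dots,1)$. For monomers
$\lambda_q\le\varsigma$, and for bonds $\delta/4\le\lambda_q\le1$. The
variables $\eta_q=\sup_{u\le1}|\ell_q(u)-\lambda_qe^u|$ are independent, and
Doob's inequality for the exponential martingale gives
\begin{equation}\label{eta}
 \Prob(\eta_q>\eta)\le2e^{-cN\eta^2},\qquad0<\eta\le1 .
\end{equation}
We allow the right side of Eq.~(\ref{noisy}) to be any real vector $\bM$ with
$|M_x-N|\le\sqrt N$ for all $x$. The equation becomes
\begin{equation}\label{scaled}
 \sum_q\alpha_q\big[\ell_q(\alpha_q\cdot\tau)-\lambda_q\big]=r,
 \qquad|r_x|\le N^{-1/2}.
\end{equation}
Let $\tau_x^*$ be the supremum of $|\tau_x|$ over all such $r$ and all
solutions, and let $T(s)=\max_x\Prob(\tau_x^*>s)$. Parts (i) and (ii) will
prove
\begin{equation}\label{tail}
 T(s)\le Ce^{-cN\min(s^2,s)},\qquad s>0 .
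\end{equation}

(i) There are constants $R'\ge1$, $\epsilon>0$ and $0<s_1\le1/4$ with the
following property. Call a type {\it near} $x$ if it involves a site within
distance $R'$ of $x$. If $\epsilon^{-1}N^{-1/2}\le s\le s_1$ and a solution
has $|\tau_x|>s$, then
\begin{equation}\label{alt}
 \text{$|\tau_y|>2s$ for some $y$ within distance $R'$ of $x$,\quad or\quad
 $\eta_q>\epsilon s$ for some $q$ near $x$.}
\end{equation}

Suppose that both alternatives fail. Linearising Eq.~(\ref{scaled}) at the
interior sites of the ball gives $\tau_y+(P\tau)_y=O(\epsilon s+s^2)$. Let
$k\le R$ be the length of an odd closed walk at $y$. If the ball of radius
$R+1$ about $y$ lies in our ball, we can iterate this relation $k$ times and
$k+1$ times. Adding the results,
\begin{equation}
 2\tau_y=\big((P^{k+1}-P^k)\tau\big)_y+O(\epsilon s+s^2).
\end{equation}
Both $(P^k)_{yy}$ and $(P^{k+1})_{yy}$ are at least $\kappa$, so row $y$ of
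$P^{k+1}-P^k$ has absolute sum at most $2-2\kappa$. Hence $|\tau_y|$ is at
most $1-\kappa$ times the maximum of $|\tau|$ within distance $R+1$ of $y$,
plus $O(\epsilon s+s^2)$. Choose $n$ with $(1-\kappa)^n\le1/4$ and set
$R'=n(R+1)$. After $n$ applications, $|\tau_x|\le s/2+C(\epsilon s+s^2)$.
This contradicts $|\tau_x|>s$ if $\epsilon$ and $s_1$ are small, and
Eq.~(\ref{alt}) is proved. With Eq.~(\ref{eta}) it gives
\begin{equation}\label{ladder}
 T(s)\le Ce^{-cNs^2}+C\,T(2s),\qquad\epsilon^{-1}N^{-1/2}\le s\le s_1 .
\end{equation}

(ii) The functions $\Psi_q(u)=\int_0^u[\ell_q(u')-\lambda_q]\,du'$ are
convex. Equation (\ref{scaled}) says that $\tau$ minimises
$\sum_q\Psi_q(\alpha_q\cdot\tau)-r\cdot\tau$. Let
$0<\sigma\le\min(\epsilon s_1,\delta/16)$ be a constant to be fixed below,
and set $\varsigma_0=\sigma^2$. Put $\sigma_q=\sigma$ for bonds and
$\sigma_q=0$ for monomers, and define
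\begin{equation}
 L_q=\sup_{u\in{\mathbb R}}\big[\sigma_q|u|-\Psi_q(u)\big]\ge0,\qquad
 L_q'=L_q+{\bf 1}\{\eta_q>\sigma\}.
\end{equation}
On each half-line, $\Psi_q(u)-\sigma_q|u|$ is convex, vanishes at $0$, and is
at least $-L_q$. Therefore
\begin{equation}\label{gain}
 \Psi_q(u)-\Psi_q(u')\ge\sigma_q|u-u'|-L_q\qquad
 \text{for $u'$ between $0$ and $u$.}
\end{equation}

We next bound the tail of $L_q'$. Write $\mu=N\lambda_q$ and
$y_j=\log(\gamma_j/\mu)$, where the $\gamma_j$ are the points of $\Pi_q$
rescaled to unit rate. With $y_\pm=\max(\pm y,0)$,
\begin{equation}
 N\Psi_q(u)=\sum_j\big[(u-y_j)_+-(y_j)_-\big]-\mu u .
\end{equation}
For $t>0$ we have $tu-\sum_j(u-y_j)_+\le t\,y_{\lceil t\rceil}$. Taking
$t=\mu\pm N\sigma_q\in(0,2\mu]$ gives
\begin{equation}
 NL_q\le2\mu\,(y_{\lceil2\mu\rceil})_++\sum_j(y_j)_- .
\end{equation}
Campbell's formula gives $\E\exp[\frac12\sum_j(y_j)_-]=e^\mu$. The bound
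$\E\gamma_n^\mu\le(n+\mu)^\mu$ gives
$\E\exp[\mu(y_{\lceil2\mu\rceil})_+]\le1+(3+1/\mu)^\mu\le3^{\mu+1}$. By the
Cauchy--Schwarz inequality, $\E e^{NL_q/4}\le2e^{2\mu}$. Hence
\begin{equation}\label{Lfar}
 \Prob(L_q>t)\le2e^{-Nt/8},\qquad t\ge16\lambda_q .
\end{equation}
For monomers this covers all $t\ge16\sigma^2$.

For a bond with $\eta_q\le\sigma$, put $u_0=4\sigma/\lambda_q\le1$. Then
$\Psi_q'\ge\sigma$ to the right of $u_0$, and $\Psi_q'\le-\sigma$ to the left
of $-u_0$. Between these points $\Psi_q(u)\ge-\sigma|u|$. So
$L_q\le2\sigma u_0\le C_1\sigma^2$, where $C_1=32/\delta$. Combining this
with Eqs.~(\ref{eta}) and (\ref{Lfar}), we find $c_\sigma>0$ such that
$\Prob(L_q'>t)\le Ce^{-2c_\sigma Nt}$ for every type and all
$t\ge C_1\sigma^2$. Consequently,
\begin{equation}\label{Lmom}
 \E\exp\big[c_\sigma N(L_q'-C_1\sigma^2)\big]\le C .
\end{equation}

Suppose now that a solution has $|\tau_o|>s\ge s_1$. Join sites whose
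distance is at most $R'$, and let $A$ be the component of $o$ in
$\{x:|\tau_x|>s_1\}$. Define $f_x={\rm sgn}(\tau_x)(|\tau_x|-s_1)_+$ on $A$,
and $f_x=0$ elsewhere. The first formula is in fact valid at all sites of any
type that touches $A$. As a function of $\tau_x$ it is odd, nondecreasing and
$1$-Lipschitz, so $\alpha_q\cdot f$ lies between $0$ and
$\alpha_q\cdot\tau$. Comparing the minimiser $\tau$ with $\tau-f$ and using
Eq.~(\ref{gain}),
\begin{equation}\label{compare}
 \sigma\sum_{{\rm bonds}\ q}|\alpha_q\cdot f|
 \le\sum_{q\ {\rm near}\ A}L_q+N^{-1/2}\|f\|_1 .
\end{equation}
Along an odd closed walk at $x$, the alternating sum of the numbers
$\alpha_q\cdot f$ equals $2f_x$. The lengths of these walks and the degrees
are bounded, so $\|f\|_1\le C\sum_{\rm bonds}|\alpha_q\cdot f|$. Moreover,
Eq.~(\ref{alt}) with $s=s_1$, applied at each site of $A$, gives
\begin{equation}
 |A|\le C\|f\|_1+C\,\#\{q\ \text{near}\ A:\ \eta_q>\sigma\}.
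\end{equation}
For large $N$ the last term of Eq.~(\ref{compare}) can be absorbed. We obtain
$c_1\sigma(|A|+\|f\|_1)\le\sum_{q\ {\rm near}\ A}L_q'$, with $c_1$
independent of $\sigma$.

At most $C_2|A|$ types are near $A$. Fix $\sigma$ so small that
$C_1C_2\sigma\le c_1/2$. Since $s<s_1+\|f\|_1\le|A|+\|f\|_1$, we have
\begin{equation}\label{animal}
 \sum_{q\ {\rm near}\ A}(L_q'-C_1\sigma^2)\ge\frac{c_1\sigma}4\,(|A|+s).
\end{equation}
For a fixed set $A$, this event involves neither $r$ nor the choice of
solution. By independence and Eq.~(\ref{Lmom}), its probability is at most
$C^{|A|}e^{-cN(|A|+s)}$. There are at most $C^n$ connected sets of size $n$
containing $o$. Summing over them gives $T(s)\le e^{-cNs}$ for $s\ge s_1$.
Iterating Eq.~(\ref{ladder}) until the argument exceeds $s_1$ now gives
\begin{equation}
 T(s)\le\sum_{j\ge0}C^{j+1}e^{-cN4^js^2}\le C'e^{-cNs^2},
 \qquad\epsilon^{-1}N^{-1/2}\le s\le s_1 .
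\end{equation}
For smaller $s$, Eq.~(\ref{tail}) is trivial. This proves Eq.~(\ref{tail}).

(iii) Let $\bM$ be an integer vector with
$j=\|\bM-\bN\|_1\le\sqrt N-2$, and define
\begin{equation}
 \bar\tau_x(\bM)=\E\big[\cE(\bM)-\cE(\bM-e_x)\big]-\log(Ng).
\end{equation}
These numbers are bounded, by Eq.~(\ref{tail}). An extra item of type $q$ at
position $p$ receives the weight $\theta\in[0,1]$ that minimises
$\theta\log p+\cE(\bM-\theta\alpha_q)$. By convexity, the integral of this
weight over $p$ is
\begin{equation}
 \int_0^1\exp\Big[-\frac d{d\theta}\cE(\bM-\theta\alpha_q)\Big]d\theta
 =(Ng)^{|\alpha_q|}\int_0^1e^{u_q(\theta)}d\theta .
\end{equation}
By fact (b), $u_q(\theta)=\alpha_q\cdot\tau$ for a solution with right side
$\bM-\theta\alpha_q$. Take the expectation of the constraint
$\sum_p\xi_p\alpha_p(x)=M_x$ and use Eq.~(\ref{mecke}):
\begin{equation}
 \frac{M_x}N=\sum_q\alpha_q(x)\,\lambda_q\;\E\int_0^1e^{u_q(\theta)}d\theta .
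\end{equation}
By Eq.~(\ref{tail}), replacing $e^u$ by $1+u$ costs $O(1/N)$. The integral of
$u_q$ is a difference of optimal costs. Its mean is $\bar\tau_x(\bM)$ for the
monomer at $x$, and $\bar\tau_x(\bM)+\bar\tau_y(\bM-e_x)$ for the bond $xy$,
including the case $y=x$. Therefore
\begin{equation}\label{linear}
 \bar\tau_x(\bM)=-\sum_yP_{xy}\,\bar\tau_y(\bM-e_x)+O\Big(\frac{j+1}N\Big).
\end{equation}

At $\varsigma=0$ this relation admits a homogeneous solution proportional to
$(-1)^{\sum_xM_x}$, the oscillation seen in Eq.~(\ref{gue}). Convexity of
$\cE$ is what controls it. Iterating Eq.~(\ref{linear}) $n\le2R$ times
expresses $\bar\tau_x(\bM)$, up to $O((j+1)/N)$, as
\begin{equation}\label{walks}
 (-1)^n\sum_{z_0=x,\,z_1,\dots,z_n}P_{z_0z_1}\cdots P_{z_{n-1}z_n}\;
 \bar\tau_{z_n}\big(\bM-e_{z_0}-\dots-e_{z_{n-1}}\big).
\end{equation}
Let $x=x_0,x_1,\dots,x_k=x$ be a closed walk of odd length $k\le R$, and put
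$\bM'=\bM-2\sum_{i=0}^{k-1}e_{x_i}$. Going around it twice is a walk of $2k$
steps, whose term in Eq.~(\ref{walks}) is a weight times
$\bar\tau_x(\bM')$. The walk
\begin{equation}
 x_0,\ \ x_1,x_2,x_1,x_2,\ \ x_3,x_4,x_3,x_4,\ \ \dots,\ \
 x_{k-2},x_{k-1},x_{k-2},x_{k-1},\ \ x_0
\end{equation}
has $2k-1$ steps (for $k=1$ it is the loop itself). Its term is a weight
times $-\bar\tau_x(\bM'+e_x)$. Both weights are at least $\kappa$, and
$\bar\tau_x(\bM')\le\bar\tau_x(\bM'+e_x)$ by convexity.

Let $d_j$ be the maximum of $|\bar\tau_x(\bM)|$ over all $x$ and all integer
$\bM$ with $\|\bM-\bN\|_1\le j$. Add the expressions (\ref{walks}) for $n=2k$
and $n=2k-1$. Their total weight is at most $2$, and a part of weight
$2\kappa$ has a nonpositive sum. Hence
\begin{equation}
 \bar\tau_x(\bM)\le(1-\kappa)\,d_{j+2R}+C(j+1)/N .
\end{equation}
Inserting this upper bound into Eq.~(\ref{linear}) gives the corresponding
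lower bound, so that
\begin{equation}
 d_j\le(1-\kappa)\,d_{j+2R+1}+C(j+1)/N,\qquad j\le\sqrt N-2R-3 .
\end{equation}
Iteration yields $d_0\le C/N+C(1-\kappa)^{c\sqrt N}\le C'/N$. Finally,
Eqs.~(\ref{phimin}), (\ref{green}) and (\ref{tail}) give
\begin{equation}
 \langle\Tr_xG\rangle=\E\,\phi_x^{\min}
 =Ng\,\big[1+\bar\tau_x(\bN)+O(1/N)\big]=Ng+O(1).
\end{equation}
This proves Theorem~2. \hfill$\square$

\medskip
For the mean spectral density of the Gaussian ensembles considered here, the
bosonic action is thus sufficient on every graph, in the spirit of the
conjecture of Ref.~\cite{OK-2007}. We have bypassed the continuation in the
replica number and have not justified it. The argument uses the complex
Gaussian law and a single determinant in the denominator. It does not reach
the orthogonal and symplectic classes, nor the products of advanced and
retarded Green functions that govern localisation in the unitary class.

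\begin{thebibliography}{99}

\bibitem{W-1979} F.~Wegner, Z. Phys. B {\bf 35}, 207 (1979); Phys. Rev. B
{\bf 19}, 783 (1979).

\bibitem{VZ-1985} J.~J.~M.~Verbaarschot and M.~R.~Zirnbauer, J. Phys. A
{\bf 18}, 1093 (1985); M.~R.~Zirnbauer, arXiv:cond-mat/9903338.

\bibitem{K-2002} E.~Kanzieper, Phys. Rev. Lett. {\bf 89}, 250201 (2002).

\bibitem{SV-2003} K.~Splittorff and J.~J.~M.~Verbaarschot, Phys. Rev. Lett.
{\bf 90}, 041601 (2003).

\bibitem{OK-2007} V.~Al.~Osipov and E.~Kanzieper, {\it Are bosonic replicas
faulty?}, Phys. Rev. Lett. {\bf 99}, 050602 (2007).

\bibitem{GG-1981} C.~D.~Godsil and I.~Gutman, in {\it Algebraic Methods in
Graph Theory}, Vol.~I (North-Holland, Amsterdam, 1981), p.~241.

\bibitem{HL-1972} O.~J.~Heilmann and E.~H.~Lieb, Commun. Math. Phys.
{\bf 25}, 190 (1972).

\bibitem{BLS-2013} C.~Bordenave, M.~Lelarge, and J.~Salez, Probab. Theory
Relat. Fields {\bf 157}, 183 (2013).

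\bibitem{MDH-2002} O.~Motrunich, K.~Damle, and D.~A.~Huse, Phys. Rev. B
{\bf 65}, 064206 (2002). For rigorous work on disordered monomer--dimer
ground states, see K.~Krishnan and G.~Ray, arXiv:2406.13089.

\bibitem{B-2013} R.~J.~Berman, arXiv:1302.4045, Sec.~7.1.

\bibitem{Bal-1965} M.~L.~Balinski, Management Sci. {\bf 12}, 253 (1965).

\bibitem{F-2002} Y.~V.~Fyodorov, Nucl. Phys. B {\bf 621}, 643 (2002).

\bibitem{Wa-2010} J.~W\"astlund, Acta Math. {\bf 204}, 91 (2010);
arXiv:2602.07563.

\bibitem{LP-2017} G.~Last and M.~Penrose, {\it Lectures on the Poisson
Process} (Cambridge University Press, Cambridge, 2017), Theorem~4.1.

\bibitem{V-1996} J.~J.~M.~Verbaarschot, Phys. Lett. B {\bf 368}, 137 (1996).

\bibitem{EKYY-2013} L.~Erd\H{o}s, A.~Knowles, H.-T.~Yau, and J.~Yin,
Electron. J. Probab. {\bf 18}, no.~59 (2013).

\bibitem{DPS-2002} M.~Disertori, H.~Pinson, and T.~Spencer, Commun. Math.
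Phys. {\bf 232}, 83 (2002); M.~Shcherbina and T.~Shcherbina, J. Stat. Phys.
{\bf 164}, 1233 (2016); M.~Disertori and M.~Lager, Ann. Henri Poincar\'e
{\bf 18}, 2367 (2017); M.~Disertori, M.~Lohmann, and S.~Sodin, J. Spectr.
Theory {\bf 11}, 125 (2021).

\bibitem{CFGK-1987} F.~Constantinescu, G.~Felder, K.~Gawedzki, and
A.~Kupiainen, J. Stat. Phys. {\bf 48}, 365 (1987).

\bibitem{PSSS-2019} R.~Peled, J.~Schenker, M.~Shamis, and S.~Sodin, Int.
Math. Res. Not. {\bf 2019}, 1030 (2019).

\end{thebibliography}

\end{document}
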